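# Arbitrarily Many Learning Cycles in Zero-Sum Games with Sampling

Claude

*Autonomous unpublished manuscript*

Suppose that each agent in fictitious play best replies to a random sample of $s$ past actions of the other side. Kaniovski and Young proved almost sure convergence in nondegenerate $2\times2$ games when $s$ is large. It is shown that, among $m\times n$ zero-sum games, this conclusion holds for almost every game if $\min(m,n)=2$ and fails on an open set if $\min(m,n)\ge3$. For every $N$ there is an open set of $3\times3$ zero-sum games with a unique equilibrium in which, for all large $s$, each of $N$ distinct cycles is the limit set with positive probability, provided that every strategy has a chance of being chosen initially. The cycles have diameter of order $s^{-1/2}$, but the swings in the agents' choice probabilities do not vanish as $s$ grows. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

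## 1. A MODEL OF INSPECTION AND EVASION

Each night a smuggler picks one of three routes across a border, and a patrol picks one of three ways to guard it. Whatever one side gains, the other loses. Neither has seen the full record of earlier nights. Each has heard about a few of them and does what would have worked best on those occasions. Does behavior settle down as the record grows?

This is the process of *fictitious play with sampling* of Kaniovski and Young (1995). They showed that it converges almost surely in nondegenerate $2\times2$ games once samples are large enough. Their theory treats sampling error, mistakes and payoff shocks alike (for payoff shocks see also Fudenberg and Kreps, 1993, and Benaïm and Hirsch, 1999).

No extension to all games can be expected, since ordinary fictitious play may cycle (Shapley, 1964). An extension to zero-sum games looks much more plausible. There ordinary fictitious play approaches equilibrium (Robinson, 1951). It also converges almost surely under smooth additive payoff shocks whose distribution does not depend on beliefs (Hofbauer and Sandholm, 2002). Near a mixed equilibrium, the error in a large sample resembles a Gaussian shock of this kind. Aurell and Karreskog (2020), who study a recency-weighted sampling process, expect their $2\times2$ results to extend to zero-sum games by the Hofbauer–Sandholm method.

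We show that the Kaniovski–Young theorem extends to generic zero-sum games precisely when one player has only two strategies. With three strategies each, there can be any prescribed number of stable cycles. They persist under perturbation of the payoff matrix, for every tie-breaking rule and all large sample sizes. They also coexist with a stable rest point, so a local stability test does not detect them.

The closest examples of nonconvergence known to us have other causes. Burridge (2015) obtains cycles in zero-sum rock–paper–scissors from the delay created by finite memory. Moon (2026) shows that ordinary fictitious play can fail to settle when a zero-sum game has a continuum of equilibria. Here there is no such delay, and the equilibrium is unique. The cause is that the variance of a sample depends on the state. Osawa (2026) studies the static effects of this dependence under logit choice, and obtains a limiting model on the scale $s^{-1/2}$ used below.

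We borrow three ideas. Best reply dynamics in zero-sum games have a Hamiltonian structure (van Strien, 2009; Ostrovski and van Strien, 2010). Periodic orbits of weakly coupled oscillators can be located by the Poincaré–Melnikov method (Guckenheimer and Holmes, 1983, Ch. 4). Weak dissipation can turn such orbits into many coexisting attractors (Feudel *et al.*, 1996; Celletti, 2009).

Section 2 defines the process and Section 3 states the theorems. Section 4 gives a criterion for stable cycles, and Section 5 constructs games that meet it. Section 6 discusses mistakes and rates of convergence. The remaining proofs are in the Appendix.

## 2. SAMPLING IN ZERO-SUM GAMES

Let $A$ be an $m\times n$ matrix of payments from Column to Row, with $m,n\ge2$. The *state* records how often each strategy has been used, and initially contains at least $s$ actions for each side. In every period the two players independently draw $s$ past actions of the other side, without replacement, and best reply to their samples. Ties are settled by a fixed, possibly random, rule that depends only on the composition of the sample.

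Adapting a term of Kaniovski and Young, we call the initial state *rich* if every strategy that is not strictly dominated has positive probability in the first period.

Let $z^t=(x^t,y^t)$ be the empirical frequencies at date $t$. Let $F(y)$ and $G(x)$ be the vectors of choice probabilities of Row and Column when their samples consist of independent draws from $y$ and $x$. These are polynomials. Drawing without replacement changes them by $O(1/t)$, so

$$z^{t+1}-z^t=t^{-1}\big[(F(y^t)-x^t,\;G(x^t)-y^t)+\xi^{t+1}\big]+O(t^{-2}),\tag{1}$$

where the $\xi^t$ are bounded martingale differences. The expected motion is

$$\dot x=F(y)-x,\qquad \dot y=G(x)-y.\tag{2}$$

This is a two-population sampling best response dynamic (see Oyama *et al.*, 2015). A *cycle* is a nonconstant periodic orbit of (2). A cycle or rest point is *stable* if it is hyperbolic and attracting.

**LEMMA 1.** *The limit set of $(z^t)$ is almost surely a compact invariant set of (2). From a rich initial state, each stable cycle or stable rest point is the limit set with positive probability.*

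This is standard stochastic approximation; the Appendix gives the argument.

## 3. ASYMPTOTIC BEHAVIOR BEYOND TWO STRATEGIES

**THEOREM 1.** *Let $m,n\ge3$ and $N\ge1$. There are a nonempty open set $\mathcal O$ of $m\times n$ zero-sum games and positive constants $s_0,c_0,C_0$ with the following properties. Each game in $\mathcal O$ has a unique equilibrium, which is completely mixed if $m=n=3$. For every game in $\mathcal O$, every $s\ge s_0$ and every tie-breaking rule:*

*(i) System (2) has at least $N$ distinct stable cycles that lie within $C_0/\sqrt s$ of the equilibrium and have diameter at least $c_0/\sqrt s$. On each of these cycles, the ranges of $F$ and $G$ have diameter at least $c_0$.*

*(ii) System (2) has a rest point within $C_0/\sqrt s$ of the equilibrium at which every eigenvalue has real part $-1$.*

*(iii) From every rich initial state, each of these $N+1$ sets is the limit set of fictitious play with sampling with positive probability.*

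In these games, for large $s$, a state is rich whenever every strategy has been used at least $s$ times.

**THEOREM 2.** *Let $\min(m,n)=2$, and let $A$ belong to a certain open set of zero-sum games of full Lebesgue measure. For all sufficiently large $s$, depending on $A$, fictitious play with sampling converges almost surely from every initial state. The limit is deterministic and tends to the unique equilibrium as $s\to\infty$.*

The idea behind Theorem 1 is as follows. At distance $s^{-1/2}$ from equilibrium, (2) is a fast oscillation that nearly conserves an energy. Two small effects change that energy. The terms $-x$ and $-y$ act as friction. In addition, the sampling variance changes as the state moves, and this can add energy. Both effects have relative size $s^{-1/2}$, so larger samples favor neither.

When each player mixes two strategies, the second effect integrates to zero around every loop. With three it need not, and it is strong when some strategies are rare. We give Column two rare strategies. The motion then resembles that of two weakly coupled bouncing balls. For each $k\le N$ there is a motion in which one ball bounces $k$ times for each bounce of the other. Its gain of energy is quadratic in the period and its loss is cubic, so the two balance at a stable amplitude.

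## 4. LARGE SAMPLES AND THE BALANCE OF ENERGY

Call a $3\times3$ game *regular* if

$$A_{ij}=\text{const}+a_i\cdot b_j,\qquad \sum_ip_ia_i=\sum_jq_jb_j=0,\tag{3}$$

where $(a_i)$ and $(b_j)$ are nondegenerate triangles in $\mathbb R^2$ and $p,q$ are positive probability vectors. Then $(p,q)$ is the unique equilibrium. Every nearby game has the form (3) with vectors $a_i-a_0$ and $L(b_j-b_0)$, where $a_0,b_0$ are small and $L$ is near the identity. Thus regularity is an open condition, and the representation can be chosen continuously.

Put $\varepsilon=s^{-1/2}$ and introduce coordinates $u,v\in\mathbb R^2$ by

$$\sum_ix_ia_i=\varepsilon u,\qquad \sum_jy_jb_j=\varepsilon v.$$

Then $y=q+\varepsilon\omega(v)$, with $\omega$ linear. Define

$$\Sigma_b=\sum_jq_jb_jb_j^T,\qquad Q(v)=\sum_j\omega_j(v)\,b_jb_j^T.$$

These are the covariance of one observation at equilibrium and its derivative in the direction $v$. Define $\Sigma_a$ and $P(u)$ from the $a_i$ in the same way. With $Z_a,Z_b$ centered Gaussian vectors of covariances $\Sigma_a,\Sigma_b$, set

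$$W(v)=\mathbb E\max_i\,a_i\cdot(v+Z_b),\qquad U(u)=\mathbb E\max_j\,(-b_j)\cdot(u+Z_a).$$

These functions are smooth and depend continuously on the game in $C^\infty$. Throughout, convergence of functions is understood on compact sets.

Call a game *nonlattice* if, whenever $(d_1,d_2,d_3)$ is the difference of two distinct rows or two distinct columns, the numbers $d_1-d_3$ and $d_2-d_3$ are linearly independent over $\mathbb Q$. Almost every game is nonlattice.

An *approximating sequence* for $A$ is a sequence of games tending to $A$, with sample sizes tending to infinity and arbitrary tie-breaking rules. We suppress its index. Each term is described in its own coordinates $u,v$, and its functions are written $W^\varepsilon,U^\varepsilon$.

**LEMMA 2.** *Let $A$ be regular and nonlattice. Along any approximating sequence, system (2), with time multiplied by $\sqrt s$, has the form*

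$$\begin{aligned}u'&=\nabla W^\varepsilon(v)+\varepsilon[f(v)-u]+o(\varepsilon),\\ v'&=-\nabla U^\varepsilon(u)-\varepsilon[g(u)+v]+o(\varepsilon),\end{aligned}\tag{4}$$

*with errors in $C^1$. Its divergence is exactly $-4\varepsilon$. Up to exact differentials,*

$$f\cdot dv=-\tfrac12\operatorname{tr}(D^2W\,dQ),\qquad g\cdot du=-\tfrac12\operatorname{tr}(D^2U\,dP).$$

The proof, an Edgeworth expansion, is in the Appendix.

The limit of (4) is the Hamiltonian system with energy $H=W(v)+U(u)$. For a closed curve define

$$I=\oint v\cdot du,\qquad M=-2I+\tfrac12\oint\operatorname{tr}(D^2W\,dQ)+\tfrac12\oint\operatorname{tr}(D^2U\,dP).\tag{5}$$

A periodic orbit of $H$ is *elliptic* if its two nontrivial multipliers are nonreal. They then have modulus one, and the orbit belongs to a smooth family parametrized by the energy $h$. Along this family $dI/dh=T$, the period. Call the orbit *balanced* if it is elliptic and satisfies

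$$M=0,\qquad -4<dM/dI<0.$$

**LEMMA 3.** *Let $A$ be regular and nonlattice, with a balanced orbit $\Gamma$. Along any approximating sequence, (4) eventually has a stable cycle, and these cycles converge to $\Gamma$.*

*Proof.* On a section transverse to $\Gamma$ use coordinates $(h,w)\in\mathbb R\times\mathbb R^2$, where $h=W^\varepsilon+U^\varepsilon$. By (4), the return map is

$$(h,w)\mapsto\big(h+\varepsilon[\mathcal M(h,w)+o(1)],\;R(h,w)+o(1)\big),$$

with errors in $C^1$. Here $R$ comes from the Hamiltonian return map, and $\mathcal M$ is the integral of $\nabla U\cdot(f-u)-\nabla W\cdot(g+v)$ along the Hamiltonian arc. On that arc $\nabla U=-v'$ and $\nabla W=u'$, so $\mathcal M=M$ when the arc is closed.

The periodic orbits of $H$ near $\Gamma$ solve $R(h,w)=w$. Hence

$$M'(h)=\mathcal M_h+\mathcal M_w(\mathrm{Id}-R_w)^{-1}R_h.$$

This is nonzero at $\Gamma$, so $\Gamma$ gives a nondegenerate zero of $(\mathcal M,R-w)$. The perturbed map therefore has a fixed point converging to it.

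Two multipliers of the fixed point are nonreal and conjugate. The third, $\rho$, tends to one. Its characteristic equation gives

$$\rho-1=\varepsilon\big[\mathcal M_h+\mathcal M_w(\rho\,\mathrm{Id}-R_w)^{-1}R_h+o(1)\big]=\varepsilon M'+o(\varepsilon).$$

By Liouville's formula, the product of all three is $1-4\varepsilon T+o(\varepsilon)$. The conjugate pair thus has squared modulus $1-\varepsilon(4T+M')+o(\varepsilon)$. Since $-4T<M'<0$, all three multipliers lie inside the unit circle. ∎

## 5. GAMES WITH TWO RARE STRATEGIES

Let $\mu=(\mu_1,\mu_2)=(2,1)$, and let $e_1,e_2$ be the unit vectors. For small $\eta>0$ and an angle $\theta$, consider the game $A_{ij}=a_i\cdot b_j$ with

$$\begin{gathered}a_i=\sqrt2\,\big(\cos(\theta+2\pi i/3),\ \sin(\theta+2\pi i/3)\big),\\ b_3=-\eta\mu,\qquad b_j=b_3+\frac{e_j}{\mu_j\eta}\quad(j=1,2).\end{gathered}\tag{6}$$

It is regular, with $p$ uniform and $q=(4\eta^2,\eta^2,1-5\eta^2)$. Direct calculation gives $\Sigma_a=\mathrm{Id}$, $\Sigma_b=\mathrm{Id}-\eta^2\mu\mu^T$, and

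$$Q(v)=\sum_{j=1}^2v_j\Big[\frac{e_je_j^T}{\mu_j\eta}-\eta(e_j\mu^T+\mu e_j^T)\Big].\tag{7}$$

Thus $W=W^0+O(\eta^2)$ in $C^\infty$, where $W^0$ is defined using a standard Gaussian vector $Z$. The symmetry of the equilateral triangle implies

$$\begin{gathered}W^0(v)=W^0(0)+\tfrac c2|v|^2+C(v)+\zeta|v|^4+O(|v|^5),\\ C(v)=\gamma|v|^3\cos3(\arg v-\theta),\end{gathered}\tag{8}$$

for absolute constants $c,\gamma,\zeta$. Expanding $W^0(v)=\mathbb E[(\max_ia_i\cdot Z)\,e^{v\cdot Z-|v|^2/2}]$ gives $c=W^0(0)/2>0$ and

$$\gamma=\frac{\sqrt2}{24}\,\mathbb E|Z|^4\cdot\frac3{2\pi}\int_{-\pi/3}^{\pi/3}\cos\sigma\cos3\sigma\,d\sigma=\frac{\sqrt6}{16\pi}.$$

We shall not need the value of $\zeta$. The coefficients of $v_1^2v_2$ and $v_1v_2^2$ in $C$ are $\alpha=3\gamma\sin3\theta$ and $\beta=-3\gamma\cos3\theta$.

Fix $\lambda>0$, to be chosen large later, and put

$$d=2\sqrt{\log(1/\eta)},\qquad \ell=\lambda/d,\qquad r=\sqrt{\eta\ell/c}.$$

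Choose $\theta$ so that

$$\alpha/2-\beta=cr,\qquad\beta>0.\tag{9}$$

This is possible for small $\eta$. As $\eta\to0$ we have $(\alpha,\beta)\to(2\beta_0,\beta_0)$, with $\beta_0>0$.

Let $\bar\Phi$ be the standard normal tail, and define $u_j^0$ by $\bar\Phi(u_j^0)=\mu_j^2\eta^2$. Then $u_j^0/d\to1$. Rescale by

$$u_j=u_j^0+\ell X_j,\qquad v=rV.$$

For a closed curve in these coordinates, write

$$J=\oint V\cdot dX,\quad K_0=\oint V_1\,dV_2,\quad K_1=\oint V_2\,d(V_1^2),\quad K_2=\oint V_1\,d(V_2^2).$$

**LEMMA 4.** *Let $\eta\to0$ with $\lambda$ fixed. After a constant rescaling of time, the motion of $(X,V)$ under $H$ has Hamiltonian*

$$\frac{H}{\eta\ell}-\text{const}=\sum_{j=1}^2\Big[\tfrac12V_j^2+U_{j,\eta}(X_j)\Big]+\frac rc\,[C(V)+o(1)],\tag{10}$$

*where $U_{j,\eta}(X)\to U_j(X):=\mu_j(X+e^{-\lambda X}/\lambda)$. This convergence and the error are in $C^\infty$. Moreover, $I=r\ell J$ and*

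$$\frac M{r\ell}=M_0+o(1),\qquad M_0:=-2J-K_0-\frac\zeta c\,(2K_1+K_2).\tag{11}$$

*The error in (11) is the integral of a one-form that tends to zero in $C^\infty$.*

*Proof.* Put $Y_j=(-u_j-Z_j)^+/(\mu_j\eta)$. Then

$$U(u)=\sum_j[\eta\mu_ju_j+\mathbb EY_j]-\mathbb E\min(Y_1,Y_2).$$

Let $U_{j,\eta}$ be the $j$th bracket divided by $\eta\ell$, with a suitable additive constant. By Mills' ratio and the explicit form of the normal density,

$$U_{j,\eta}'(X)=\mu_j\Big[1-\frac{\bar\Phi(u_j^0+\ell X)}{\bar\Phi(u_j^0)}\Big]\to\mu_j(1-e^{-\lambda X})\quad\text{in }C^\infty.$$

By independence,

$$\mathbb E\min(Y_1,Y_2)=\frac1{\eta d}\int_0^\infty\prod_{j=1}^2\bar\Phi\Big(u_j^0+\frac{\lambda X_j+\mu_j\sigma}d\Big)\,d\sigma.$$

Each factor, and each of its $X$-derivatives, is $O(\eta^2e^{-\sigma/2})$. This term therefore contributes $O(\eta^2)$ to $H/(\eta\ell)$.

Since $\eta\ell=cr^2$, (8) shows that $W$ contributes a constant plus

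$$\tfrac12|V|^2+(r/c)C(V)+O(r^2+\eta^2/r).$$

All these errors are $o(r)$, because $r^2$ is of order $\eta/d$. Multiplying time by $\eta/r$ gives (10).

Next, by (8), $\partial_1^2W^0$ equals $2\alpha v_2+4\zeta v_2^2+O(|v|^3)$ plus a function of $v_1$ alone. The analogous formula holds for $\partial_2^2W^0$. Hence (7) yields

$$\tfrac12\oint\operatorname{tr}(D^2W\,dQ)=-\frac{r^2}\eta\Big(\frac\alpha2-\beta\Big)K_0-\frac{\zeta r^3}\eta(K_2+2K_1)+O\Big(\frac{r^4}\eta+\eta r\Big).$$

Finally, $D^2U=O(\eta/\ell)$ and $dP=O(\ell)\,dX$, so the last term of (5) is $O(\eta)=o(r\ell)$. These bounds hold for all derivatives of the one-forms involved. Equation (11) follows from (9) and $cr^3/\eta=r\ell$. ∎

The limit of (10) consists of two independent oscillators with Toda potentials $U_j$. For large $\lambda$, each resembles a ball bouncing on a floor under gravity $\mu_j$. (Together they form the right-angled case of the wedge billiard of Lehtihet and Miller, 1986.)

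Let $T_j(E)$ be the period of oscillator $j$ at energy $E$. Its *phase* is the time since its lowest point, divided by the period. For an integer $k\ge1$, let $\Gamma_k(T,\varphi)$ be the closed orbit on which oscillator 2 has period $T$ and initial phase $0$, while oscillator 1 has period $T/k$ and initial phase $\varphi$. Put

$$B_1(\varphi)=\varphi-\tfrac12,\qquad B_2(\varphi)=\varphi^2-\varphi+\tfrac16.$$

**LEMMA 5.** *As $\lambda\to\infty$, $T_j(E)\to2\sqrt{2E}/\mu_j$ in $C^\infty$ on $E>0$. The integrals over $\Gamma_k(T,\varphi)$ have the following limits, in $C^1$ on $\{T>0,\ 0<\varphi<1\}$:*

$$J\to\frac{(k^2+4)T^3}{12k^2},\qquad K_0\to-\frac{2T^2B_1(\varphi)}k,\qquad K_j\to-\frac{2\mu_jT^3B_2(\varphi)}{k^2}\quad(j=1,2).$$

The proof is in the Appendix. We can now construct the orbits.

**LEMMA 6.** *For every $N$ there is a regular nonlattice game with $N$ disjoint balanced orbits. It can be chosen so that $H$ also has a critical point at which $D^2W\,D^2U$ has two distinct positive eigenvalues.*

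*Proof.* We first choose $\lambda$. Let $\varphi^*=\frac12+\frac1{2\sqrt3}$, a root of $B_2$ with positive slope. By Lemma 5,

$$K_2-2K_1\to6T^3B_2(\varphi)/k^2.$$

For large $\lambda$, the equation $K_2=2K_1$ therefore has a solution $\varphi=\varphi_k(T)$, which tends to $\varphi^*$ in $C^1$. On this curve $\partial_\varphi(K_2-2K_1)>0$, and $K_1,K_2\to0$ in $C^1$. Consequently, along the curve,

$$M_0\to\frac{T^2}{\sqrt3\,k}-\frac{(k^2+4)T^3}{6k^2}\quad\text{in }C^1.\tag{12}$$

The right side vanishes at $T=2\sqrt3\,k/(k^2+4)$. Its derivative there with respect to the limit of $J$ is $-2/3$.

Fix $\lambda$ so large that, for each $k\le N$, the curve contains an orbit at which

$$M_0=0,\quad -4<\frac{dM_0}{dJ}<0,\quad \partial_\varphi(K_2-2K_1)>0,\quad T_1'>0,\quad T_2'>0.\tag{13}$$

Now let $\eta\to0$ in (10). Use energy and phase coordinates for the potentials $U_{j,\eta}$; they converge smoothly to those for $U_j$. Take the section on which oscillator 2 has phase zero. Its coordinates are the value $h$ of (10), together with the energy $E$ and phase $\varphi$ of oscillator 1. At fixed $h$, the return map is

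$$E\mapsto E+\frac rc[\Delta+o(1)],\qquad \varphi\mapsto\varphi+\Omega+o(1),$$

with errors in $C^\infty$ jointly in $(h,E,\varphi)$. Here

$$\Omega=\frac{T_2(h-E)}{T_1(E)}-k,\qquad \Delta=-\int\partial_1C(V)\,dV_1.$$

The integral is taken along the uncoupled arc, with the limiting coefficients of $C$. When $\Omega=0$ the arc is closed, and $\Delta=\beta_0(K_2-2K_1)$.

Thus the common zeros of $\Delta$ and $\Omega$ near our orbit form the curve $\Gamma_k(T,\varphi_k(T))$. By (13) we have $\Omega_E<0$ and $\Delta_\varphi>0$ there, while $\Omega_\varphi=0$. The implicit function theorem gives a family of fixed points for small $\eta$. This family is parametrized by $h$ and converges smoothly to the curve.

Let $S$ be the Jacobian of the return map, at fixed $h$, at one of these points. The flow is Hamiltonian, so $\det S=1$. Therefore

$$2-\operatorname{tr}S=\det(S-\mathrm{Id})=\frac rc\,[-\Delta_\varphi\Omega_E+o(1)].$$

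This is small and positive, so the orbits are elliptic. By (11), $M/(r\ell)$ and $I/(r\ell)$ converge in $C^1$ along the family to $M_0$ and $J$. By (13), the family contains a balanced orbit.

Different values of $k$ give disjoint orbits, since their limits have different ratios $T_2/T_1$.

The limit of (10) has a nondegenerate minimum at the origin, with Hessian blocks $\mathrm{Id}$ and $\operatorname{diag}(2\lambda,\lambda)$. This gives the required critical point for small $\eta$.

Fix such an $\eta$. By the implicit function theorem, all these properties persist under small changes of the game. We may therefore pass to a nearby nonlattice game. ∎

## 6. MISTAKES AND RATES OF CONVERGENCE

Suppose that each agent, with probability $\delta$, ignores her sample and chooses uniformly. Let $\bar a,\bar b$ be the centroids of the two triangles. In (4), mistakes replace $W^\varepsilon$ and $U^\varepsilon$ by

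$$(1-\delta)W^\varepsilon+\delta\,\bar a\cdot v\qquad\text{and}\qquad(1-\delta)U^\varepsilon-\delta\,\bar b\cdot u.$$

They also multiply $f$ and $g$ by $1-\delta$, and they leave the divergence unchanged. The proofs therefore apply to approximating sequences along which $\delta\to0$. For $m=n=3$, Theorem 1 consequently holds for all mistake rates below a positive bound independent of $s$. When $\delta>0$, every initial state is rich.

Kaniovski and Young obtain the rate $t^{-1/2}$ in $2\times2$ games with a unique mixed equilibrium, and conjecture that their rates extend to a wide class of games. Their proof combines almost sure convergence with the fact that the eigenvalues have real part $-1$. In our games the second property holds and the first fails. Any extension of their rate theorem to generic zero-sum games must therefore be conditional on convergence.

The construction has limits. It uses equilibria with two rare strategies, and we have not estimated $s_0$ or $c_0$. We do not show that the probability of cycling is bounded away from zero as $s$ grows. The empirical frequencies on the cycles also remain close to equilibrium; it is the choice probabilities whose oscillation persists as $s\to\infty$.

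## APPENDIX

### Proof of Lemma 1

For a bounded recursion of the form (1), the limit set is almost surely compact and invariant, and it is contained in any attractor whose basin it meets (Benaïm, 1999, Propositions 4.1 and 4.2, Corollary 5.4 and Theorem 5.7).

Let $\Gamma$ be a stable cycle or rest point. Choose $\rho$ so that its closed $\rho$-neighborhood $O$ lies in its basin. Choose $L$ so that the flow maps $O$ into the $\rho/2$-neighborhood at all times from $L$ on.

By Gronwall's inequality, there is $\delta>0$ with the following property for all large $t$. If $z^t\in O$ and all sums $\sum_{i=t}^{t'}\xi^{i+1}/i$ have norm at most $2\delta$, then $z^{\lceil e^Lt\rceil}\in O$.

Given the history at a date $t_1$, all such sums starting at $t_1$ have norm at most $\delta$ with probability $1-O(1/t_1)$, by Doob's inequality. On that event, a path that is in $O$ at $t_1$ returns to $O$ infinitely often. Its limit set is then almost surely an invariant subset of $\Gamma$, and so equals $\Gamma$.

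It remains to reach $O$. A sample that is feasible initially stays feasible. From a rich state, every finite sequence of pairs of strategies that are not strictly dominated thus has positive probability. Strictly dominated strategies have weight zero on $\Gamma$. Hence $z^{t_1}\in O$ with positive probability for every large $t_1$. ∎

### Proof of Lemma 2

The exact rescaled equations are $u'=\sum_iF_ia_i-\varepsilon u$ and $v'=\sum_jG_jb_j-\varepsilon v$. Their divergence is $-4\varepsilon$. We expand the first equation. The second is treated identically, with the $-b_j$ as the maximizing vectors.

Write the sample counts as $(n_1,n_2,n_3)=sq+\sqrt s\,\nu$, where $\sum_j\nu_j=0$. The coordinates $(\nu_1,\nu_2)$ lie in a translate of $\varepsilon\mathbb Z^2$. Let $\chi_i(\nu)$ be the probability that Row chooses $i$. Off the boundary, it is the indicator of a convex cone $\mathcal C_i$. The two boundary rays lie on lines $\nu_1=\kappa\nu_2$, whose slopes $\kappa$ tend to irrational limits along the sequence.

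Let $y=q+\varepsilon\omega$ and $\xi=\nu-\omega$. Apply Stirling's formula at $y=q$, and expand the likelihood ratio $\prod_j(1+\varepsilon\omega_j/q_j)^{n_j}$. For $|\nu|\le s^{1/20}$, the probability of the sample is

$$\varepsilon^2\psi(\xi)\Big[1+\varepsilon\Pi(\xi)+\varepsilon\sum_j\frac{\omega_j(\xi_j^2-q_j)}{2q_j^2}+O\big(\varepsilon^2(1+|\nu|)^6\big)\Big],\tag{a1}$$

where

$$\psi(\xi)=\frac{\exp\big(-\sum_j\xi_j^2/(2q_j)\big)}{2\pi\sqrt{q_1q_2q_3}},\qquad \Pi(\xi)=\sum_j\Big(\frac{\xi_j^3}{6q_j^2}-\frac{\xi_j}{2q_j}\Big).$$

This holds uniformly along the sequence, and uniformly for bounded *complex* $\omega$ with $\sum_j\omega_j=0$. The likelihood ratio has modulus at most $e^{O(1+|\nu|)}$. By Hoeffding's inequality, the remaining samples therefore contribute $o(\varepsilon^2)$.

We next show that, if $\phi(\nu)$ is a polynomial times $\psi(\nu-\omega)$, then

$$\varepsilon^2\sum_\nu\chi_i(\nu)\phi(\nu)=\int_{\mathcal C_i}\phi+o(\varepsilon).\tag{a2}$$

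This is where the nonlattice assumption enters, as it does in Esseen (1945).

Tile the plane by squares of side $\varepsilon$ centered at the lattice points. All error terms below carry Gaussian weights. By the midpoint rule, the squares that miss the boundary contribute a total error $O(\varepsilon^2)$. So do the boundedly many squares near the apex. Any other square meets one ray and contributes the error

$$\varepsilon^2\phi(\nu)\,\Theta\big((\nu_1-\kappa\nu_2)/\varepsilon\big)+O(\varepsilon^3).$$

Here $\Theta$ is the indicator of the relevant half-plane at the center, minus the fraction of the square in that half-plane. It is odd, with uniformly bounded support and variation. Tie-breaking affects only its value at the jump at zero, and keeps that value between the two one-sided limits.

Summing over $n_1$ replaces $\Theta$ by its periodization, evaluated at $\text{const}-\kappa n_2$. The periodization has mean zero and uniformly bounded variation.

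Fix $\delta>0$. By Weyl's theorem, there is $L$ such that any $L$ consecutive multiples of the limiting slope have discrepancy below $\delta$ on the circle. The same is true for all nearby slopes and all translates. Koksma's inequality bounds the average of the periodization over $L$ consecutive rows by $O(\delta)$. Since $\phi$ varies by $O(L\varepsilon)$ over such a block, the total boundary error is $O(\delta\varepsilon)+O(L\varepsilon^2)$. This proves (a2).

Apply (a2) to the terms of (a1), multiply by $a_i$, and sum over $i$.

- The leading term gives $\nabla W^\varepsilon(v)$.
- The term containing $\Pi$ gives $\varepsilon$ times the gradient of $\int\max_i a_i\cdot(v+\sum_j\xi_jb_j)\,\Pi(\xi)\psi(\xi)\,d\xi$.
- The remaining term is $\varepsilon$ times the derivative of $\psi$ with respect to $q$ in the direction $\omega$. This changes the covariance of $\sum_j\xi_jb_j$ at the rate $Q(v)$. By the heat equation for Gaussian densities, it contributes $\frac\varepsilon2\operatorname{tr}(Q\,\partial_lD^2W^\varepsilon)$ to component $l$.

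In the limit, $f\cdot dv$ is therefore $\frac12\operatorname{tr}(Q\,d(D^2W))$ plus an exact differential. Integration by parts gives the stated form. The errors are holomorphic in $v$ and uniform on bounded complex sets, so Cauchy's estimates give them in $C^1$. ∎

### Proof of Lemma 5

Consider one oscillator, and write $\mu$ and $U$ for $\mu_j$ and $U_j$. The period is the $E$-derivative of the enclosed area

$$\sqrt2\int_0^E\Lambda(e)(E-e)^{-1/2}\,de,$$

where $\Lambda(e)$ is the length of $\{U\le e\}$. On $e>0$, the right endpoint of this interval tends to $e/\mu$ in $C^\infty$. The left endpoint solves $X=-\lambda^{-1}\log(\lambda(e/\mu-X))$ and tends to zero in $C^\infty$. By monotonicity, $\Lambda\to e/\mu$ uniformly near zero as well.

Split the integral with a smooth cutoff. Near $e=0$ differentiate the kernel, and near $e=E$ differentiate $\Lambda$. This shows that the area converges in $C^\infty$, which proves the claim about the period.

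Start the motion at its highest point, which has phase $\frac12$. Smooth dependence on parameters shows that, away from phase zero, $X$ and $V$ converge in $C^\infty$, as functions of $E$ and the phase $\sigma$, to

$$X=\tfrac12\mu T^2\big(\tfrac16-B_2(\sigma)\big),\qquad V=-\mu TB_1(\sigma).\tag{a3}$$

We claim that $\partial_EX$ stays bounded near phase zero. Measure time from the lowest point, and let $y=\partial_EX$ at fixed time. Then $y$ is even, and

$$\ddot y=-U''(X)y,\qquad \dot y(0)=0,\qquad y(0)=1/U'(X(0)).$$

Since $U'(X(0))\le\mu-\lambda E$, the value $y(0)$ is negative and tends to zero.

Differentiating the energy identity gives $\frac d{dt}(y/V)=1/V^2$ on $(0,T/2)$. Thus $y$ changes sign at most once there, from negative to positive. While negative it is convex, so $y\ge y(0)$. For $0<t\le T/4$ we also have

$$y(t)\le V(t)\,y(T/4)/V(T/4),$$

which is bounded by the convergence already proved. The derivative at fixed phase differs from $y$ by a bounded term. This proves the claim.

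By dominated convergence, $X$ and $\partial_EX$ converge in $L^1(d\sigma)$, locally uniformly in $E$. The equations of motion give

$$V=T^{-1}\partial_\sigma X,\qquad V^2=2(E-\mu X)-\frac2\lambda\big(T^{-2}\partial_\sigma^2X+\mu\big).$$

Hence $V$, $V^2$ and their $E$-derivatives converge as distributions on the circle.

On $\Gamma_k(T,\varphi)$, the two phases are $k\sigma+\varphi$ and $\sigma$. For $0<\varphi<1$ they are never integers simultaneously. A partition of unity thus splits each $K_j$ into pieces in which one factor converges in $C^\infty$. In each piece, use the phase of the other factor as the variable of integration, so that $\varphi$ enters only smooth factors. It follows that the $K_j$ converge in $C^1$ to their values for (a3). The same is true of $J=\int(V_1^2+V_2^2)\,dt$.

It remains to evaluate the limits. The formula for $J$ follows from $\int_0^1B_1^2=1/12$. We have $dV_2=\mu_2(T\delta_0-dt)$, where $\delta_0$ is the unit mass at time zero. Hence

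$$K_0=\mu_2TV_1(0)=-2T^2B_1(\varphi)/k.$$

The function $V_j^2$ has no jump, so $K_j=-2\mu_j\int V_1V_2\,dt$. Finally,

$$\int V_1V_2\,dt=-\oint X_1\,dV_2=T^3B_2(\varphi)/k^2.\qquad∎$$

### Proof of Theorem 1

First let $m=n=3$, and take the game $A$ of Lemma 6. Along any approximating sequence, Lemma 3 gives $N$ stable cycles of (4), which converge to disjoint balanced orbits.

Neither $\nabla W$ nor $\nabla U$ is constant on such an orbit. Indeed, if one were constant, periodicity would force it to vanish, and then the other as well. Since $\sum_iF_ia_i\to\nabla W$ and $\sum_jG_jb_j\to-\nabla U$, statement (i) holds eventually, with constants depending only on $A$ and the chosen orbits.

The critical point in Lemma 6 is nondegenerate, so it continues to a rest point of (4). The Jacobian there has the form

$$\begin{pmatrix}-\varepsilon\,\mathrm{Id}&S_1\\-S_2&-\varepsilon\,\mathrm{Id}\end{pmatrix},\qquad S_1S_2\to D^2W\,D^2U.$$

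Eventually $S_1S_2$ has distinct positive eigenvalues $\sigma_1,\sigma_2$. The eigenvalues of the Jacobian are then $-\varepsilon\pm i\sqrt{\sigma_j}$. In the time scale of (2) their real parts are $-1$, so (ii) holds eventually.

If no neighborhood $\mathcal O$ of $A$ and no $s_0$ satisfied (i) and (ii) with these constants, we could select an approximating sequence violating them. This is impossible, and Lemma 1 gives (iii).

For larger $m,n$, append copies of the first row with all entries lowered by one. Then append copies of the first column with all entries raised by one. The added strategies are strictly dominated in all nearby games. They are never chosen, and their frequencies decay at rate one in (2). The equilibrium remains unique, the cycles remain stable, and the rest point acquires only the additional eigenvalue $-1$. Lemma 1 applies as before. ∎

### Proof of Theorem 2

Let $m=2$, let $x$ denote the frequency of row 1, and put $d_j=A_{1j}-A_{2j}$. Assume that no $d_j$ is zero, that the entries within each row are distinct, and that no three of the lines $A_{2j}+xd_j$ meet over $[0,1]$. These conditions define an open set of full measure.

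The equilibrium is then unique. Either it is a strict saddle point, or Row mixes with probability $p\in(0,1)$ and Column has exactly two best replies. In the latter case label them so that $d_1>0>d_2$.

Call a solution of (2) *complete* if it lies in the state space for all real times. A rest point exists by Brouwer's theorem. By Lemma 1, it suffices to show that for large $s$ there is only one complete solution, and that it is near the equilibrium.

Complete solutions converge uniformly to the equilibrium as $s\to\infty$. Otherwise, time shifts, the Arzelà–Ascoli theorem and the law of large numbers would give a complete solution of the best response differential inclusion other than the equilibrium. Along that inclusion the duality gap satisfies $\mathrm{gap}(t)\le e^{-t}\,\mathrm{gap}(0)$ for $t\ge0$ (Hofbauer and Sorin, 2006). The gap is bounded, so it vanishes on complete solutions, a contradiction.

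Call a quantity *negligible* if it is exponentially small in $s$. Near the equilibrium, the probability of choosing a strategy outside its support is negligible, together with its first derivatives, by Hoeffding's inequality. All first and second derivatives of $F,G$ are $O(s)$ and $O(s^2)$, respectively.

At a strict saddle point, the difference $D$ of two complete solutions thus satisfies $\dot D=-D+o(1)|D|$. Being bounded for all time, it vanishes.

In the mixed case, use coordinates $x$, $z=y_1$ and $w=(y_3,\dots,y_n)$. On complete solutions $w$ is negligible. Up to negligible errors,

$$\dot x=f(z)-x,\qquad \dot z=g(x)-z,$$

where $f$ and $g$ now denote the reply probabilities in the $2\times2$ subgame. They are binomial tails, or mixtures of two adjacent tails, with $f$ increasing and $g$ decreasing.

By Chebyshev's inequality, the rest point $(x^*,z^*)$ of this planar system is within $O(s^{-1/2})$ of the equilibrium. Stirling's formula then shows that $f'(z^*)$ and $-g'(x^*)$ are both of exact order $\sqrt s$.

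Use a Lyapunov function in the manner of Fudenberg and Kreps (1993):

$$\mathcal L=\int_{z^*}^z(f-x^*)+\int_{x^*}^x(z^*-g).$$

Up to a negligible error,

$$\dot{\mathcal L}=-(f(z)-x^*)(z-z^*)-(z^*-g(x))(x-x^*)\le-\mathcal L.$$

So $\mathcal L$ is negligible on complete solutions. For large $s$, we have $f'\ge1$ and $-g'\ge1$ within $s^{-2}$ of $z^*$ and $x^*$. Hence complete solutions stay at negligible distance from $(x^*,z^*,0)$.

Let $D=(D_x,D_z,D_w)$ be the difference of two of them. Up to negligible multiples of $|D|$,

$$\dot D_x=-D_x+f'(z^*)D_z+O(s)|D_w|,\qquad \dot D_z=g'(x^*)D_x-D_z,\qquad \dot D_w=-D_w.$$

The last equation makes $\sup|D_w|$ a negligible multiple of $\sup|D|$. The constant planar matrix in the first two equations has exponential of norm $O(e^{-t})$, uniformly in $s$. Variation of constants gives $\sup|D|\le o(1)\sup|D|$, so $D=0$. ∎
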